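# A SHORT PROOF OF THE IDENTIFIABILITY GAP FOR LAPLACIAN DIFFUSION OVER PARTIALLY OBSERVED BOLLOBÁS-RIORDAN GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cirillo, Matta and Sayed studied a first-order vector autoregression with a stable Laplacian combination matrix over a Bollobás-Riordan graph. They showed that the Granger estimator, computed from the exact covariances of the probed nodes alone, separates connected from unconnected pairs with high probability as the network grows. This work gives a short, self-contained proof of their theorem. A minimum principle bounds the estimation error in terms of the largest number of neighbors shared by two nodes. Two nonnegative supermartingales and one moment bound then supply all the required properties of the random graph, including the growth of its maximum degree. For the same model, with fixed parameters, the argument shows that separation holds almost surely for all large network sizes $N$, simultaneously over all probed subsets, with an off-diagonal error of $O(\log N/N)$.

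***Index Terms***— Graph learning, partial observability, Bollobás-Riordan graph, Granger estimator, minimum principle.

## 1. INTRODUCTION AND MOTIVATION

Consider $N$ nodes whose signals evolve over time $i\ge 1$ according to

$$y_{k,i}=\sum_{\ell=1}^N a_{k\ell}\,y_{\ell,i-1}+x_{k,i}.\tag{1}$$

The inputs $x_{k,i}$ are i.i.d. across nodes and time, with mean zero and variance $\sigma^2\in(0,\infty)$. The positive off-diagonal entries of the combination matrix $A=[a_{k\ell}]$ mark the edges of a graph. An observer sees only the signals of a *probed* set $\mathcal S$ and wants to recover the edges inside it. The obstacle is that the remaining *latent* nodes can make two unconnected probed nodes appear to interact.

Cirillo, Matta and Sayed [1, Theorem 1] showed that this effect is asymptotically harmless when the graph follows the Bollobás-Riordan (BR) model, the weights follow the Laplacian rule, and the covariances of the probed signals are known. After scaling by $\sqrt N$, the estimated weights of unconnected pairs approach zero, while those of connected pairs approach a common positive random value, the *identifiability gap*. Our purpose is to prove this theorem in full by elementary means.

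### 1.1. Related Work

Matta and Sayed [2] expressed the error of the partially observed Granger estimator through a block matrix inverse. Matta, Santos and Sayed [3] analyzed that error over Erdős-Rényi graphs. The argument outlined in [1] for BR graphs has three ingredients:

- the error series and recursive bounds of [3];
- a maximal martingale inequality [4], which controls the weight of two-step paths;
- a limit theorem for the maximum degree, quoted from [5].

The same authors give a journal treatment in [6]. We know of no other proof. We did not have access to the full text of [6], so our comparisons refer to the argument as described in [1].

We keep the insight of [1] that two-step paths, and hence common neighbors, are the quantity to control. We use none of the three ingredients above. The main simplification is Lemma 1, where one explicit comparison vector replaces the block inverse, the series and the recursions. The probabilistic part needs only Fatou's lemma and the fact that *a nonnegative supermartingale converges almost surely to a finite limit* [7].

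The individual devices are classical. The minimum principle comes from discrete potential theory [8]. Rising factorial moments of degrees were used by Móri [9] to study the maximum degree. Proving that a limit is positive through a reciprocal supermartingale is known for individual nodes of growing graphs (see, e.g., [10]); applied directly to the maximum degree, it also gives convergence. Lemma 3 uses a weighted sum of standard exponential supermartingales. Finally, Das and Ghosh [11] proved logarithmic growth of the number of common neighbors of a *fixed* pair in a closely related model. Our one-step estimate in Lemma 3 parallels theirs, but we need a bound over all pairs.

**Notation.** Vector inequalities are entrywise. The symbol $e_\ell$ denotes the $\ell$-th coordinate vector, $\mathbf 1$ the all-ones vector, and $\mathbb I(\cdot)$ an indicator. The complement of $\mathcal S$ in $\{1,\dots,N\}$ is $\mathcal S'$. The principal submatrix $[M]_{\mathcal S}$ keeps the indices of $M$. Constants in almost-sure $O(\cdot)$ statements may depend on the model parameters and on the realization of the graph process, but not on $N$, $\mathcal S$ or the nodes.

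## 2. BOLLOBÁS-RIORDAN MODEL

Fix an integer $\eta\ge1$. We describe the BR process [12] one edge at a time. Edge $t=1,2,\dots$ is issued by its *source*, node $\lceil t/\eta\rceil$, toward a random *target* $v_t$. Let $d_k(t)$ be the degree of node $k$ after $t$ edges. Loops count twice, and nodes that have not yet arrived have degree zero. With $\mathcal F_t=\sigma(v_1,\dots,v_t)$, the attachment rule is

$$\mathbb P[v_{t+1}=k\mid\mathcal F_t]=\frac{d_k(t)+\mathbb I\big(k=\lceil (t+1)/\eta\rceil\big)}{2t+1},\qquad t\ge0.\tag{2}$$

Thus node 1 starts with $\eta$ loops, and each later node issues $\eta$ edges, toward older nodes or itself. This is the model of [1, Sec. 2], where the indicator appears as the extra unit of degree assigned to the arriving node.

The simple graph $\mathcal G(N)$ on $\{1,\dots,N\}$ is obtained from the first $\eta N$ edges by deleting loops and merging parallel edges. Write $g_{k\ell}$ for its adjacency entries and $d_{\max}(N)$ for its maximum degree. For $0<\rho<1$ and $0<\lambda\le1$, the Laplacian rule is

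$$\alpha=\frac{\rho\lambda}{d_{\max}(N)},\qquad a_{k\ell}=\alpha\,g_{k\ell}\quad(k\ne\ell),\qquad a_{kk}=\rho-\sum_{\ell\ne k}a_{k\ell}.\tag{3}$$

If the graph has no edges, we set $\alpha=0$. In all cases $A$ is symmetric and nonnegative, and $A\mathbf 1=\rho\mathbf 1$.

## 3. MAIN RESULT

The eigenvalues of $A$ lie in $[-\rho,\rho]$. The steady-state covariance and one-lag covariance of (1) are therefore

$$R_0=\sigma^2\sum_{m\ge0}A^{2m}=\sigma^2(I-A^2)^{-1},\qquad R_1=AR_0.\tag{4}$$

Since $R_0$ is positive definite, so is $[R_0]_{\mathcal S}$. The Granger estimator on the probed set is

$$\widehat A_{\mathcal S}=[\widehat a_{k\ell}]=[R_1]_{\mathcal S}\,([R_0]_{\mathcal S})^{-1}.\tag{5}$$

**Theorem 1.** *Fix $\eta\ge1$, $0<\rho<1$ and $0<\lambda\le1$, and apply rule (3) to the BR graphs $\mathcal G(N)$. There is a random variable $\Gamma\in(0,\infty)$ such that the following holds almost surely. For every $\epsilon>0$ there is an $N_0$ such that, for all $N\ge N_0$, all $\mathcal S\subseteq\{1,\dots,N\}$ and all distinct $k,\ell\in\mathcal S$,*

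$$(1-\epsilon)\Gamma<\sqrt N\,\widehat a_{k\ell}<(1+\epsilon)\Gamma\qquad\text{if }g_{k\ell}=1,\tag{6}$$

$$0\le\sqrt N\,\widehat a_{k\ell}<\epsilon\,\Gamma\qquad\text{if }g_{k\ell}=0.\tag{7}$$

*Moreover, almost surely,*

$$\max_{\mathcal S}\ \max_{k,\ell\in\mathcal S,\ k\ne\ell}|\widehat a_{k\ell}-a_{k\ell}|=O\!\left(\frac{\log N}{N}\right).\tag{8}$$

In particular, for each $\epsilon>0$, the probability that (6) and (7) hold for all probed pairs tends to one. This is Theorem 1 of [1], which likewise concerns off-diagonal entries. The assumption made there that $|\mathcal S|/N$ has a limit in $(0,1)$ is not needed.

The proof consists of one deterministic lemma and two lemmas on the graph process.

### 3.1. The Error Caused by Latent Nodes

**Lemma 1.** *Apply rule (3) to any simple graph in which every two distinct nodes have at most $\kappa$ common neighbors. For every $\mathcal S$ and all distinct $k,\ell\in\mathcal S$,*

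$$0\le\widehat a_{k\ell}-a_{k\ell}\le\frac{\kappa\,\alpha^2}{(1-\rho)^2}.\tag{9}$$

*Proof.* Let $z\in\mathbb R^N$ be column $\ell$ of $([R_0]_{\mathcal S})^{-1}$, padded with zeros on $\mathcal S'$, and put $u=R_0z$. By (4), we have $(I-A^2)u=\sigma^2z$ and $Au=R_1z$. Hence

$$u=e_\ell\ \text{ on }\mathcal S,\qquad u=A^2u\ \text{ on }\mathcal S',\qquad \widehat a_{k\ell}=(Au)_k=a_{k\ell}+\sum_{j\in\mathcal S'}a_{kj}u_j.\tag{10}$$

We bound $u$ by a minimum principle: *if $w\ge0$ on $\mathcal S$ and $w\ge A^2w$ on $\mathcal S'$, then $w\ge0$ everywhere.* Indeed, a negative minimum $m$ of $w$ would be attained at some $j\in\mathcal S'$, giving the contradiction $m\ge(A^2w)_j\ge\rho^2m>m$.

Let $f$ be the indicator vector of the set consisting of $\ell$ and its neighbors. Then

$$Ae_\ell\le\rho\,e_\ell+\alpha f,\qquad Af\le\rho f+\alpha\kappa\mathbf 1.\tag{11}$$

The first inequality is immediate from (3). For the second, if $f_j=1$, then $(Af)_j$ is at most the row sum $\rho$. If $f_j=0$, then $(Af)_j$ equals $\alpha$ times the number of common neighbors of $j$ and $\ell$.

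Set $\beta=\alpha/(1-\rho)$, so that $\alpha+\rho\beta=\beta$, and define the comparison vector

$$b=e_\ell+\beta f+\kappa\beta^2\mathbf 1.$$

By (11),

$$Ab\le\rho\,e_\ell+(\alpha+\rho\beta)f+\kappa\beta(\alpha+\rho\beta)\mathbf 1\le b.$$

Since $A$ is nonnegative, $A^2b\le b$ as well. The minimum principle, applied to $u$ and to $b-u$, now gives $0\le u\le b$.

A latent node $j$ differs from both $k$ and $\ell$, so $a_{kj}f_j=\alpha\,g_{kj}g_{j\ell}$. Therefore

$$0\le\sum_{j\in\mathcal S'}a_{kj}u_j\le\sum_{j\in\mathcal S'}a_{kj}\,(\beta f_j+\kappa\beta^2)\le\kappa\alpha\beta+\rho\kappa\beta^2=\kappa\beta^2.$$

In view of (10), this is (9). □

### 3.2. The Maximum Degree

Let $\Delta_t=\max_kd_k(t)$. This sequence is nondecreasing, and $\Delta_1=2$.

**Lemma 2.** *Almost surely, $\Delta_t/\sqrt t$ converges to a limit $\mu\in(0,\infty)$.*

*Proof.* By (2), edge $t+1$ targets a node of maximum degree with conditional probability at least $\Delta_t/(2t+1)$. When it does, the maximum grows by at least one. Thus

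$$\mathbb E\!\left[\frac1{\Delta_{t+1}-1}\,\Big|\,\mathcal F_t\right]\le\frac1{\Delta_t-1}-\frac{\Delta_t}{2t+1}\left(\frac1{\Delta_t-1}-\frac1{\Delta_t}\right)=\frac{2t}{2t+1}\cdot\frac1{\Delta_t-1}.$$

Since $4t(t+1)\le(2t+1)^2$, we have $2t/(2t+1)\le\sqrt{t/(t+1)}$. Hence $\sqrt t/(\Delta_t-1)$ is a nonnegative supermartingale, and it has a finite limit almost surely. It follows that $\Delta_t/\sqrt t$ has a limit $\mu\in(0,\infty]$.

To see that $\mu$ is finite, put $\varphi(d)=d(d+1)(d+2)$ and $W_t=\sum_k\varphi(d_k(t))$, so that $W_t\ge\Delta_t^3$. When edge $t+1$ is added, a node of degree $d$ other than the source contributes a conditional expected increment of

$$\frac{d}{2t+1}\,\big(\varphi(d+1)-\varphi(d)\big)=\frac{3\varphi(d)}{2t+1}.$$

The source contributes at most $\varphi(2\eta)$, because its new degree is at most $2\eta$. Using $1+3/(2t+1)\le(1+1/t)^{3/2}$, we obtain

$$\frac{\mathbb EW_{t+1}}{(t+1)^{3/2}}\le\frac{\mathbb EW_t}{t^{3/2}}+\frac{\varphi(2\eta)}{(t+1)^{3/2}}.$$

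The last term is summable in $t$, so $\mathbb E[(\Delta_t/\sqrt t)^3]$ is bounded. Fatou's lemma gives $\mathbb E[\mu^3]<\infty$. □

### 3.3. Common Neighbors and Repeated Edges

For $1\le k\le\ell$, let $X_{k\ell}(N)$ count the nodes $n$ with $\ell<n\le N$ that issue one edge toward $k$ and a different edge toward $\ell$. The count is zero when $\ell\ge N$. For $k<\ell$ it records the younger common neighbors of $k$ and $\ell$. For $k=\ell$ it records the nodes that send repeated edges to $k$. Put $X(N)=\max_{k\le\ell\le N}X_{k\ell}(N)$.

**Lemma 3.** *Almost surely, $X(N)=O(\log N)$.*

*Proof.* While node $n+1$ issues its edges, every older node has degree at most $\Delta_{\eta n}+\eta\le2\Delta_{\eta n}$, and the denominator in (2) exceeds $2\eta n$. Each of these edges therefore hits a prescribed older node with conditional probability at most $\Delta_{\eta n}/(\eta n)$, whatever the preceding ones did.

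There are fewer than $\eta^2$ ordered pairs of distinct edges issued by node $n+1$. So, given $\mathcal F_{\eta n}$, the count $X_{k\ell}$ increases by one with probability at most

$$p_n=(\Delta_{\eta n}/n)^2,$$

and otherwise stays unchanged. For all $k\le\ell$, this gives

$$\mathbb E\big[2^{X_{k\ell}(n+1)}\mid\mathcal F_{\eta n}\big]\le(1+p_n)\,2^{X_{k\ell}(n)}\le\exp(p_n)\,2^{X_{k\ell}(n)}.$$

Since $p_n$ is $\mathcal F_{\eta n}$-measurable, the sequence

$$Z_N=\exp\Big(-\sum_{n=1}^{N-1}p_n\Big)\sum_{\ell=1}^\infty\sum_{k=1}^{\ell}\frac{2^{X_{k\ell}(N)}}{\ell^3}$$

is a nonnegative supermartingale for the filtration $(\mathcal F_{\eta N})_{N\ge 1}$, with $Z_1=\sum_\ell\ell^{-2}<\infty$. It converges almost surely, so $Z^*=\sup_NZ_N$ is almost surely finite. Keeping only the term of a pair $k\le\ell\le N$ that attains $X(N)$, we get

$$X(N)\log2\le\log Z^*+3\log N+\sum_{n=1}^{N-1}p_n.$$

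By Lemma 2, $np_n\to\eta\mu^2<\infty$, so the right-hand side is $O(\log N)$. □

### 3.4. Proof of Theorem 1

We work on the probability-one event where the conclusions of Lemmas 2 and 3 hold.

In passing to the simple graph, node $k$ loses at most $2\eta$ units of degree from the edges it issued. It also loses at most $\eta$ units for each younger node that sent it repeated edges. Hence

$$\Delta_{\eta N}-2\eta-\eta X(N)\le d_{\max}(N)\le\Delta_{\eta N}.$$

Lemmas 2 and 3 give $d_{\max}(N)/\sqrt N\to\mu\sqrt\eta$, and therefore

$$\sqrt N\,\alpha\ \longrightarrow\ \Gamma:=\frac{\rho\lambda}{\mu\sqrt\eta}\in(0,\infty).\tag{12}$$

Next, take two nodes $k<\ell$. A common neighbor older than $\ell$ is the target of one of the $\eta$ edges issued by $\ell$. A common neighbor younger than $\ell$ is counted by $X_{k\ell}(N)$. Thus Lemma 1 applies with

$$\kappa=\eta+X(N)=O(\log N).$$

Since $\alpha^2=O(1/N)$ by (12), this proves (8). It also shows that $\widehat a_{k\ell}\ge0$.

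Finally, uniformly over $\mathcal S$ and over distinct $k,\ell\in\mathcal S$,

$$\big|\sqrt N\,\widehat a_{k\ell}-\Gamma g_{k\ell}\big|\le\big|\sqrt N\,\alpha-\Gamma\big|+O\!\left(\frac{\log N}{\sqrt N}\right)\longrightarrow0.$$

The left-hand side is thus eventually smaller than $\epsilon\Gamma$, which gives (6) and (7). □

## 4. ILLUSTRATIVE EXAMPLES

The two examples below are not part of the proof. They clarify the role of common neighbors.

*One edge per node.* When $\eta=1$, no node issues two edges, so $X(N)=0$. Lemma 3 is then unnecessary, Lemma 1 applies with $\kappa=1$, and the bound (8) improves to $O(1/N)$.

*Two probed nodes.* Let $\lambda<1$, and in any simple graph take $\mathcal S=\{k,\ell\}$, where $k$ and $\ell$ have $c$ common neighbors. By (3), every diagonal entry of $A$ is at least $\rho(1-\lambda)$. The vector $u$ in Lemma 1 satisfies $u\ge e_\ell$, so each common neighbor $j$ has

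$$u_j=(A^2u)_j\ge(A^2)_{j\ell}\ge(a_{jj}+a_{\ell\ell})\,\alpha\ge2\rho(1-\lambda)\,\alpha.$$

Substituting in (10) yields

$$\widehat a_{k\ell}-a_{k\ell}\ge2\rho(1-\lambda)\,c\,\alpha^2.$$

Now choose the pair with the most common neighbors, so that we may take $\kappa=c$. For $\lambda<1$, the bound (9) then matches the worst error over probed sets, up to a factor depending only on $\rho$ and $\lambda$.

## 5. CONCLUSION

For stable Laplacian weights and exact covariances, the theorem of [1] follows from a comparison of two scales. An edge has weight $\alpha$, whereas the latent nodes add at most $\kappa\alpha^2/(1-\rho)^2$ to any off-diagonal estimate. Over a BR graph, almost surely, $\alpha$ is of order $N^{-1/2}$ and $\kappa=O(\log N)$. The error is therefore negligible relative to the edge weight, whichever nodes are probed. As in [1], the number of time samples needed to estimate the covariances is outside the scope of the result.
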